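# Randomised shrinking projections and an exponential gap in evaluation complexity for the split common null point problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the split common null point problem between finite-dimensional normed spaces $E$ and $X$, counting only evaluations of the linear operator and its adjoint. The operator has norm at most one and a solution lies in the unit ball. If $E$ and $X^*$ are subspaces of $m$-dimensional lattices that are 2-convex with constant one, a randomised shrinking projection algorithm reaches accuracy $\varepsilon$ with high probability after $O(\varepsilon^{-1}\log m+\log^7m)$ evaluations. For each small $\varepsilon$ we construct strictly convex, smooth spaces of this kind in which $O(\varepsilon^{-7})$ randomised evaluations suffice, while every deterministic method needs $\exp(c/\varepsilon)$, even for a linear equation. In a second example, with Euclidean domain, the deterministic cost has order $\varepsilon^{-2}$ and the randomised cost is $O(\varepsilon^{-1}\log(1/\varepsilon))$.

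2020 *Mathematics subject classification*: primary 47J25; secondary 47H05, 65Y20, 90C25.

*Keywords and phrases*: split common null point problem, shrinking projection algorithm, metric resolvent, randomised algorithm, oracle complexity.

## 1. Introduction

Let $T:E\to X$ be a bounded linear operator between real Banach spaces, and let $A$ and $B$ be maximal monotone operators on $E$ and $X$. The split common null point problem [3] asks for a point of
$$F=A^{-1}0\cap T^{-1}(B^{-1}0).$$
The sets $C=A^{-1}0$ and $D=B^{-1}0$ are closed and convex. When they are given directly, this is the split feasibility problem of Censor and Elfving [4]. The case $C=E$, $D=\{b\}$ is the equation $Tx=b$.

Byrne's CQ algorithm [2] and its descendants use $T$ through evaluations of $T$ and $T^*$. Takahashi and Yao [21] treated a Hilbert domain and a Banach range. In that setting Dadashi obtained the following result by the shrinking projection method of [20].

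**Theorem 1.1** [6]. *Let $E$ be a Hilbert space, let $X$ be uniformly convex and smooth with duality mapping $J_X$, and suppose $F\ne\emptyset$. Write $J_\lambda$ and $Q_\mu$ for the metric resolvents of $A$ and $B$. Starting from $x_1\in E$ and $C_0=E$, put*
$$\begin{cases}z_n=J_{\lambda_n}(x_n-\lambda_nT^*J_X(Tx_n-Q_{\mu_n}Tx_n)),\\ y_n=\alpha_nx_n+(1-\alpha_n)z_n,\\ C_n=\{z\in C_{n-1}:\langle y_n-z,x_n-y_n\rangle\ge0\},\\ x_{n+1}=P_{C_n}x_1.\end{cases}$$
*If $0<\|T\|\le2\alpha_n\le a<2$, $\inf\mu_n>0$ and $0<c\le\lambda_n<1$, then $x_n\to P_Fx_1$ in norm.*

This leaves open how many evaluations are needed for a given accuracy, and whether a deterministic scheme can be the best one.

In Euclidean spaces the optimal deterministic error after $n$ evaluations has order $1/n$ [18, 19]; see also [7] for recent lower bounds for linear systems. For matrix games between a Euclidean ball and a simplex, the deterministic cost is $\varepsilon^{-2/3}$ up to logarithms [11, 13], and Wu and Fang [23] have proved lower bounds for randomised methods. Random starting vectors are known to help in estimating eigenvalues [14]. For linear equations or convex feasibility, however, we know of no earlier example in which randomisation saves a power of the number of evaluations over the whole unit ball of operators.

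We show that in Banach spaces the saving can be exponential. All our spaces are finite-dimensional, $\|T\|\le1$, and $F$ meets the unit ball. We prove the following.

- If $E$ and $X^*$ are $m$-ellitopic (Definition 2.2), then $O(\log^7m)$ randomised evaluations reveal Euclidean norms adapted to $T$. A shrinking projection algorithm in those norms has error $O(n^{-1}\log m)$ (Theorems 3.1 and 3.2).
- In certain spaces of this class, the deterministic error stays above $c/\log m$ for a number of evaluations that is a power of $m$ (Theorem 3.3).
- In the setting of Theorem 1.1 there are spaces where a plain shrinking projection scheme has optimal order among deterministic methods, and randomisation improves on it almost quadratically (Corollary 3.4).

The separating norms are specially constructed and depend on the accuracy. We make no claim about arithmetic cost.

The existence of the Euclidean norms is known from semidefinite relaxation [10, 17]. The difficulty is to find them with few evaluations. The closest earlier work is that of Jambulapati, Li, Musco, Shiragur, Sidford and Tian [8]. They recover a positive matrix from few products when it is spectrally equivalent to a combination of known matrices. Our matrix is indefinite and is only dominated by such a combination, whose weights must lie in an arbitrary convex set. Lemma 2.6 is the new tool for this situation. The lower bound combines Nemirovsky's chain and resisting oracle [18], norms modelled on the James tree space [9], and the polynomial codes of Kautz and Singleton [12].

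## 2. Preliminaries

The letters $c$ and $K$ denote positive absolute constants whose values may change. Inequalities, powers and minima of vectors are taken coordinatewise, and $\mathbf 1=(1,\dots,1)$. The order on symmetric matrices is written $\preceq$. Throughout, $m\ge3$ and $\ell=\lceil\log m\rceil\ge2$.

**Definition 2.1.** Let $C\subset E$ and $D\subset X$ be nonempty, closed and convex. An operator $T$ is *admissible* if $\|T\|\le1$ and $C\cap T^{-1}D$ meets the closed unit ball of $E$. An *$\varepsilon$-solution* is a point $x\in C$ with $\operatorname{dist}(Tx,D)\le\varepsilon$.

A *method* knows the norms and the sets $C,D$. It learns about $T$ only through exact evaluations of $T$ or $T^*$ at adaptively chosen points. All other computation is free.

Let $n^{\rm det}(\varepsilon;E,X)$ be the least $n$ such that, for all $C,D$, some deterministic method finds an $\varepsilon$-solution for every admissible $T$ with at most $n$ evaluations. Define $n^{\rm ran}(\varepsilon;E,X)$ in the same way for randomised methods, which must succeed with probability at least $2/3$ for each fixed admissible $T$.

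**Definition 2.2.** A normed space $Y=\mathbb R^d$ is *$m$-ellitopic* if there are $a_1,\dots,a_m\in\mathbb R^d$ and a compact convex set $W\subset\mathbb R_+^m$ such that
$$\|y\|^2=\max_{w\in W}\langle M(w)y,y\rangle,\qquad M(w)=\sum_{i=1}^mw_ia_ia_i^{\mathsf T}.\tag{2.1}$$

The unit balls are the basic ellitopes of [10], written with forms of rank one. Equivalently, $Y$ is a subspace of a lattice on $\mathbb R^m$ that is 2-convex with constant one. Examples are the subspaces of $\ell_p^m$ for $2\le p\le\infty$.

The $a_i$ span $\mathbb R^d$, so $d\le m$ and $M(w)$ is positive definite when all $w_i>0$. We may assume that $0\le w'\le w\in W$ implies $w'\in W$. After rescaling the $a_i$, and setting unused ones equal to zero, we may also assume that $W\subset[0,1]^m$ and that $W$ contains the unit vectors. Its gauge $\|\cdot\|_W$ on $\mathbb R^m_+$ is then monotone and convex, and
$$\|w\|_\infty\le\|w\|_W,\qquad \|\mathbf 1/m\|_W\le1.$$

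**Lemma 2.3.** *Let $Y$ be $m$-ellitopic and $0<\vartheta<1$. There is an $m$-ellitopic norm with*
$$\|y\|\le\|y\|_\vartheta\le(2m^\vartheta)^{1/2}\|y\|$$
*that is uniformly convex and uniformly smooth, with moduli controlled by $\vartheta$ alone.*

*Proof.* Use $W_\vartheta=\{w^{1-\vartheta}:w\in W\}$ in (2.1). The estimates follow from $w\le w^{1-\vartheta}\le m^\vartheta(w+\mathbf 1/m)$.

The set $W_\vartheta$ is the positive part of the unit ball of a lattice that is $1/(1-\vartheta)$-convex with constant one. The dual lattice is $1/\vartheta$-concave. Its 2-convexification, which contains $(Y,\|\cdot\|_\vartheta)$, is therefore 2-convex and $2/\vartheta$-concave with constants one. Such lattices have moduli of smoothness and convexity of power types $2$ and $2/\vartheta$ [16, Theorem 1.f.1]. □

The next lemma is the Gaussian rounding argument of [10, 17].

**Lemma 2.4.** *Let $Y$ be $m$-ellitopic and let $S$ be symmetric with $|\langle Sy,y\rangle|\le\|y\|^2$ for all $y$. Then $\pm S\preceq12\ell M(w^*)$ for some $w^*\in W$.*

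*Proof.* Standard Gaussian variables $\xi_1,\dots,\xi_m$, independent or not, satisfy
$$\mathbb E\max_i\xi_i^2\le4\log\sum_i\mathbb Ee^{\xi_i^2/4}=4\log(\sqrt2m)\le6\ell.$$
If $y$ is centred Gaussian with covariance $Z$, it follows that
$$|\operatorname{tr}SZ|\le\mathbb E\|y\|^2\le6\ell\max_{w\in W}\operatorname{tr}M(w)Z.$$
Hence, for all $Z_1,Z_2\succeq0$,
$$\min_{w\in W}\bigl[\operatorname{tr}S(Z_1-Z_2)-12\ell\operatorname{tr}M(w)(Z_1+Z_2)\bigr]\le0.$$
The minimax theorem, applied with $\operatorname{tr}(Z_1+Z_2)=1$, gives one $w^*$ that works for all $Z_1,Z_2$. □

**Lemma 2.5.**

(a) *Let $v$ be a centred Gaussian vector, $\varphi$ a nonnegative quadratic form and $0<\eta<1$. With probability at least $1-2e^{-k\eta^2/8}$, the mean of $k$ independent copies of $\varphi(v)$ differs from $\mathbb E\varphi(v)$ by at most $\eta\,\mathbb E\varphi(v)$.*

(b) *If $P\succeq0$ and $Z$ is symmetric, then $\operatorname{tr}(PZ)^{2\ell}\le\operatorname{tr}(P^{2\ell}Z^{2\ell})$.*

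*Proof.* Unless it vanishes, $\varphi(v)$ is a multiple of a convex combination of squared standard Gaussians. By Jensen's inequality the usual Chernoff bound for $\chi^2$ variables [22, Example 2.11] applies, and this gives (a).

For (b), Hölder's inequality for Schatten norms gives $\operatorname{tr}(PZ)^{2\ell}\le\operatorname{tr}(PZ^2P)^\ell$. Now use the Lieb–Thirring inequality [1, Section IX.2; 15], which states that $\operatorname{tr}(PHP)^\ell\le\operatorname{tr}(P^\ell H^\ell P^\ell)$ for $P,H\succeq0$. □

We now come to the main lemma. It chooses $m$ weights from very few samples. The proof uses the accuracy of the samples only at a few points, including a minimiser that the algorithm never sees.

**Lemma 2.6.** *Let $M$ and $W$ be as in Definition 2.2, let $u\ge\mathbf 1/m$ and let $0<\zeta<1$. Let $v$ be a centred Gaussian vector in $\mathbb R^d$ with unknown covariance, and put*
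$$L(w)=\mathbb E\langle M(w)^{-1}v,v\rangle.$$
*From $O(\ell^3\log(m/\zeta))$ independent copies of $v$ one can compute $h\ge0$ such that, with probability at least $1-\zeta$,*
$$\|h\|_W\le K_1,\qquad L(u+h)\le\min_{w\in W}L(u+w)+\tfrac1{16}L(u).$$
*Here $K_1$ is an absolute constant.*

*Proof.* We have $\langle M(w)^{-1}v,v\rangle=\max_y[2\langle v,y\rangle-\langle M(w)y,y\rangle]$. As a function of $w$, this is convex, nonincreasing and homogeneous of degree $-1$. Its $i$th partial derivative is $-\langle a_i,M(w)^{-1}v\rangle^2$. Put
$$p=1+\frac1\ell,\qquad R(w)=\|w^p\|_W,\qquad\eta=\frac1{5(\ell+1)},\qquad\Lambda_j=\frac1{64}\Bigl(\frac54\Bigr)^j.$$
Let $j_0=O(\ell)$ be the least index with $\Lambda_{j_0}\ge(64m)^2$. Samples are drawn in independent batches of size $O(\ell^2\log(m/\zeta))$.

*The procedure.* Estimate $L(u)$ with the first batch. If the estimate is zero, return $h=0$. Otherwise rescale $v$ so that the estimate equals $3/4$. Put $u_0=u$. For $0\le j<j_0$, let $\hat L_j$ be the empirical version of $L$ formed from a new batch, and set
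$$\hat w_j\in\operatorname*{argmin}_{w\ge0}\{\hat L_j(u_j+w)+\Lambda_jR(w)\},\qquad u_{j+1}=u_j+\hat w_j.$$
Return $h=u_{j_0}-u$.

For the analysis, let $w_j^\circ$ attain
$$\Phi_j=\min_{w\ge0}\{L(u_j+w)+\Lambda_jR(w)\}.$$
The minimisers exist because $R$ is coercive, and we break ties lexicographically. Both $u_j$ and $w_j^\circ$ are determined before the batch defining $\hat L_j$ is drawn. By Lemma 2.5(a) and a union bound, with probability at least $1-\zeta$ the following quantities all have relative error at most $\eta$:

- the initial estimate of $L(u)$;
- each value $\hat L_j(u_j)$;
- each partial derivative of each $\hat L_j$ at $u_j+w_j^\circ$.

We work on this event. If $L(u)=0$ there is nothing to prove, so assume $1/2\le L(u)\le1$.

*Step 1: an inequality at the true minimiser.* Fix $j<j_0$ and omit it from $\Lambda_j$, $\hat L_j$, $\hat w_j$ and $w_j^\circ$. Put
$$y=-\nabla L(u_j+w^\circ),\qquad I=\{i:w_i^\circ>0\},\qquad\pi_i=y_iw_i^\circ,\qquad\Pi=\sum_{i\in I}\pi_i.$$
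Then $y\ge0$, and $y_i=0$ for $i\notin I$. Indeed, raising such a coordinate by $t$ lowers $L$ by $ty_i+o(t)$ and raises $R$ by at most $t^p$.

Let $w\ge0$ and $r_i=w_i/w_i^\circ$ for $i\in I$. For $0<t<1$ define $w(t)_i=w_i^\circ(1-t+tr_i^p)^{1/p}$ on $I$, and $w(t)_i=0$ elsewhere. Monotonicity and convexity of the gauge give $R(w(t))\le(1-t)R(w^\circ)+tR(w)$. Compare $w(t)$ with the minimiser $w^\circ$, divide by $t$ and let $t\downarrow0$. This yields
$$\Lambda(R(w)-R(w^\circ))\ge\sum_{i\in I}\pi_i\frac{r_i^p-1}p.\tag{2.2}$$
In particular, the choice $w=0$ gives
$$\Lambda R(w^\circ)\le\Pi.\tag{2.3}$$

*Step 2: the two minimisers overlap.* Now take $w=\hat w$ and put $\hat y=-\nabla\hat L(u_j+w^\circ)$, so that $|\hat y_i-y_i|\le\eta y_i$. Minimality of $\hat w$ and convexity of $\hat L$ give
$$\Lambda(R(\hat w)-R(w^\circ))\le\langle\hat y,\hat w-w^\circ\rangle\le\sum_{i\in I}\pi_i\bigl(r_i-1+\eta|r_i-1|\bigr).\tag{2.4}$$
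For $r\ge0$,
$$\frac{r^p-1}p-(r-1)\ge\frac{r\log r-r+1}{\ell+1}\ge\frac1{\ell+1}\cdot\frac{(r-1)^2}{2+|r-1|}.$$
The first inequality uses $r^{1/\ell}\ge1+\ell^{-1}\log r$. The second follows from Taylor's formula if $r\le1$, and from $\log r\ge2(r-1)/(r+1)$ if $r\ge1$.

Suppose $\Pi>0$ and put $a=\Pi^{-1}\sum\pi_i|r_i-1|$. By (2.2), (2.4) and Jensen's inequality, $a^2/(2+a)\le a/5$. Thus $a\le1/2$. For $g=\min(\hat w,w^\circ)$ we obtain
$$\langle y,g\rangle=\sum_{i\in I}\pi_i\min(r_i,1)\ge\Pi/2.\tag{2.5}$$
This also holds when $\Pi=0$.

*Step 3: $\Phi_j$ does not increase.* Put $M=M(u_j+w^\circ)$. Since $0\preceq M(g)\preceq M$ and $(1+t)^{-1}\le1-t/2$ on $[0,1]$,
$$(M+M(g))^{-1}\preceq M^{-1}-\tfrac12M^{-1}M(g)M^{-1}.$$
Together with (2.5), this gives
$$L(u_{j+1}+w^\circ)\le L(u_j+w^\circ+g)\le L(u_j+w^\circ)-\Pi/4.$$
Use $w^\circ$ as a competitor for $\Phi_{j+1}$. By (2.3),
$$\Phi_{j+1}\le\Phi_j-\Pi/4+\Lambda R(w^\circ)/4\le\Phi_j.$$

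*Step 4: conclusion.* Since $R\le1$ on $W$, we have $\Phi_0\le\min_{w\in W}L(u+w)+1/64$. At the last index, $\Lambda_{j_0}R(w_{j_0}^\circ)\le\Phi_{j_0}\le1$. As $p\le2$, this forces $w_{j_0}^\circ\le\mathbf 1/(64m)\le u_{j_0}/64$. Therefore
$$\Phi_0\ge\Phi_{j_0}\ge L\bigl(\tfrac{65}{64}u_{j_0}\bigr)\ge L(u_{j_0})-\tfrac1{64}.$$
The total loss is at most $1/32\le L(u)/16$, as required.

Finally, $w\le ew^p+\mathbf 1/m$ for every $w\ge0$. By homogeneity, $\|w\|_W\le4R(w)^{1/p}$. Also $\Lambda_jR(\hat w_j)\le\hat L_j(u_j)\le2$. Hence
$$\|h\|_W\le\sum_j4(2/\Lambda_j)^{1/p}\le512\sum_{j\ge0}(4/5)^{j/2}=:K_1.\qquad\square$$

Suppose now that $X$ is strictly convex and smooth. The metric resolvent $Q=Q_\mu$ of $B$ is defined by $\mu^{-1}J_X(v-Qv)\in B(Qv)$. By monotonicity, the set
$$H_B(v)=\{z:\langle J_X(v-Qv),z-Qv\rangle\le0\}$$
contains $B^{-1}0$. Its distance from $v$ is $\|v-Qv\|$. In particular, $\|v-Qv\|\le\operatorname{dist}(v,B^{-1}0)$.

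**Lemma 2.7.** *Let $v$ be a convex combination of points $v_i$ with $\|v_i-Qv_i\|\le\eta$ and $\|z-v_i\|\le\rho$. Then*
$$\|z-Qz\|\le\|z-v\|+2\eta+\sqrt{\eta(\rho+\eta)}.$$

*Proof.* Put $r=\|z-Qz\|$ and $\phi=J_X(z-Qz)$. Monotonicity gives
$$\langle\phi,Qv_i-Qz\rangle\le\langle J_X(v_i-Qv_i),Qv_i-Qz\rangle\le\eta(\eta+\rho+r).$$
Average the identities $r^2=\langle\phi,(z-v_i)+(v_i-Qv_i)+(Qv_i-Qz)\rangle$. We get $r^2\le r(\|z-v\|+2\eta)+\eta(\rho+\eta)$, and the claim follows. □

## 3. Main results

We first show that weights as good as those of Lemma 2.4, up to an absolute constant, can be found with few evaluations.

**Theorem 3.1.** *Let $Y$ be $m$-ellitopic, and let $S$ be an unknown symmetric matrix with $|\langle Sy,y\rangle|\le\|y\|^2$ for all $y$. A randomised algorithm using $O(\log^7m)$ evaluations of $S$ returns $w$ with positive coordinates such that, with probability at least $1-1/m$,*
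$$|\langle Sy,y\rangle|\le\langle M(w)y,y\rangle\le K\log m\,\|y\|^2\qquad(y\in Y).$$

*Proof.* Replace $S$ by $S/(12\ell)$. By Lemma 2.4, $\pm S\preceq M(w^*)$ for some $w^*\in W$. For $u\ge\mathbf 1/m$ and $w\ge0$, write
$$M=M(u),\qquad Z=M^{-1/2}SM^{-1/2},\qquad G_w=M^{-1/2}M(w)M^{-1/2}.$$
The potential
$$\Psi(u)=\operatorname{tr}(M(u)^{-1}S)^{2\ell}=\operatorname{tr}Z^{2\ell}$$
is homogeneous of degree $-2\ell$. We have $\Psi(u+w)=\operatorname{tr}((I+G_w)^{-1}Z)^{2\ell}$, so $\Psi$ is nonincreasing by Lemma 2.5(b).

Let $\xi$ be a standard Gaussian vector and put $v=M^{1/2}Z^\ell\xi$. One copy of $v$ costs $\ell$ evaluations of $S$. The function $L$ of Lemma 2.6 becomes
$$L(u+w)=\operatorname{tr}\bigl((I+G_w)^{-1}Z^{2\ell}\bigr),\qquad L(u)=\Psi(u).$$
By Lemma 2.5(b) and the inequality $(1+t/(2\ell))^{2\ell}\ge1+t$,
$$\Psi\bigl(u+w/(2\ell)\bigr)\le L(u+w).\tag{3.1}$$

We claim that
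$$L(u+w^*)\le\tfrac78\Psi(u)+m.\tag{3.2}$$
Let $\beta$ be the spectral norm of $Z$. If $\beta<1$, the left side is at most $m$. Suppose $\beta\ge1$ and put $G=G_{w^*}$, so that $\pm Z\preceq G$. Take a unit eigenvector $f$ of $Z$ whose eigenvalue satisfies $|\lambda|\ge\beta/2$. Put $z=(I+G)^{-1}f$ and $\tau=\langle z,f\rangle$. Direct expansion gives
$$\langle Gz,z\rangle+|f-z|^2=1-\tau,\qquad\langle Zz,z\rangle-\langle Z(f-z),f-z\rangle=\lambda(2\tau-1).$$
Hence $|\lambda|\,|2\tau-1|\le\beta(1-\tau)$, and so $\tau\le3/4$. The remaining eigenvalues contribute at most $m4^{-\ell}\beta^{2\ell}\le\Psi(u)/2$ to $\Psi(u)$. Computing the trace in an eigenbasis of $Z$ proves (3.2).

Define $\sigma\in(0,1)$ by $(1-\sigma)^{2\ell}=30/31$. Then $\sigma\ge1/(62\ell)$. Start from $u=\mathbf 1/m$ and repeat the following step $64\ell^2$ times. Obtain $h$ from Lemma 2.6 with $\zeta=1/(64m\ell^2)$, and replace $u$ by
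$$u'=(1-\sigma)\bigl(u+h/(2\ell)\bigr)+\sigma\mathbf 1/m.$$
This preserves $u\ge\mathbf 1/m$. The total cost is $O(\ell^2\cdot\ell^4\cdot\ell)$ evaluations.

With probability at least $1-1/m$, every application of Lemma 2.6 succeeds. In that case (3.1) and (3.2) give
$$\Psi(u')\le\tfrac{31}{30}\bigl(\tfrac{15}{16}\Psi(u)+m\bigr)\le\tfrac{31}{32}\Psi(u)+2m,$$
and we also have
$$\|u'\|_W\le(1-\sigma)\|u\|_W+\sigma(31K_1+1).$$
Initially $w^*\le mu$, so $\Psi(u)\le m^{2\ell+1}$. At the end, therefore, $\Psi(u)\le65m$ and $\|u\|_W\le31K_1+1$. Thus $\beta\le(65m)^{1/(2\ell)}<5$. The vector $w=60\ell u$ has the required properties for the original $S$. □

The second ingredient is a shrinking projection iteration whose cuts use the accumulated residual. This is in the spirit of primal–dual methods [5], and the Euclidean rate $1/n$ is itself classical [19].

**Theorem 3.2.** *Let $E$ and $X^*$ be $m$-ellitopic and let $T$ be admissible. With $O(\log^7m)$ randomised evaluations of $T$ and $T^*$ one can construct Euclidean norms $|\cdot|_E$ and $|\cdot|_X$ such that, with probability at least $1-1/m$,*
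$$|x|_E\le\|x\|,\qquad\|z\|\le|z|_X,\qquad|Tx|_X\le\Gamma|x|_E,\qquad\text{where }\Gamma=K\log m.\tag{3.3}$$
*Take projections in these Euclidean norms. Put $C_0=\{x\in C:\|x\|\le1\}$, $x_0=P_{C_0}0$, $s_0=0$ and*
$$\begin{cases}v_k=P_D(s_{k-1}+Tx_{k-1}),\\ y_k=s_{k-1}+Tx_{k-1}-v_k,\\ C_k=\{z\in C_{k-1}:(y_k,Tz-v_k)_X\le0\},\\ x_k=P_{C_k}0,\\ s_k=s_{k-1}+Tx_k-v_k.\end{cases}\tag{3.4}$$
*When (3.3) holds, the means $\bar x_n=n^{-1}\sum_{k=1}^nx_k$ lie in $C_0$ and satisfy $\operatorname{dist}(T\bar x_n,D)\le\Gamma/n$ in the original norm of $X$. Consequently*
$$n^{\rm ran}(\varepsilon;E,X)\le K(\varepsilon^{-1}\log m+\log^7m).$$

*Proof.* The space $Y=E\oplus_2X^*$ is $2m$-ellitopic, with the product of the two sets of weights. Its matrices $M(w)$ are block diagonal. The map $S(x,\phi)=(T^*\phi,Tx)$ is symmetric, and
$$|\langle S(x,\phi),(x,\phi)\rangle|=2|\langle\phi,Tx\rangle|\le\|x\|^2+\|\phi\|^2.$$
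Theorem 3.1 gives $M(w)=M_1\oplus M_2$ such that, with the stated probability,
$$\langle M_1x,x\rangle\le\Gamma\|x\|^2,\qquad\langle M_2\phi,\phi\rangle\le\Gamma\|\phi\|^2,\qquad2|\langle\phi,Tx\rangle|\le\langle M_1x,x\rangle+\langle M_2\phi,\phi\rangle.$$
Taking $\phi=M_2^{-1}Tx$ gives $\langle M_2^{-1}Tx,Tx\rangle\le\langle M_1x,x\rangle$. So (3.3) holds for
$$|x|_E^2=\Gamma^{-1}\langle M_1x,x\rangle,\qquad|z|_X^2=\Gamma\langle M_2^{-1}z,z\rangle.$$

If $Tz\in D$, then $(y_k,Tz-v_k)_X\le0$ by the variational inequality for $P_D$. Hence every $C_k$ contains the nonempty set $C_0\cap T^{-1}D$, and (3.4) is well defined. Since $x_k\in C_{k-1}$,
$$|x_k|_E^2\ge|x_{k-1}|_E^2+|x_k-x_{k-1}|_E^2.$$
As $|x_k|_E\le1$, we obtain
$$\sum_k|x_k-x_{k-1}|_E^2\le1.\tag{3.5}$$

Since $x_k\in C_k$, we have $(y_k,s_k-s_{k-1})_X\le0$. Moreover $s_k-y_k=T(x_k-x_{k-1})$. Therefore
$$\begin{aligned}|s_k|_X^2-|s_{k-1}|_X^2&=2(y_k,s_k-s_{k-1})_X+|s_k-y_k|_X^2-|s_{k-1}-y_k|_X^2\\&\le\Gamma^2|x_k-x_{k-1}|_E^2.\end{aligned}$$
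By (3.5), $\|s_n\|\le|s_n|_X\le\Gamma$. Finally, $s_n/n=T\bar x_n-n^{-1}\sum_{k=1}^nv_k$, and the last mean lies in $D$. Each step uses one evaluation of $T^*$ and one of $T$. □

We next show that no deterministic method can achieve this.

**Theorem 3.3.** *Let $n\ge2$ and $0<\vartheta<1$. In each of the two cases below there are $m\le Kn^{14}$, spaces $E,X$ and a vector $b\in X$ with the following properties. The spaces $E$ and $X^*$ are $m$-ellitopic. Both $E$ and $X$ are uniformly convex and uniformly smooth, with moduli controlled by $\vartheta$ alone. For every deterministic method using at most $n$ evaluations, there is an operator $T$, admissible for $C=E$ and $D=\{b\}$, on which the output $\hat x$ satisfies the stated bound.*

(i) *$E$ is Euclidean and $\|T\hat x-b\|\ge c\,n^{-1/2-7\vartheta}$.*

(ii) *$\|T\hat x-b\|\ge c\,n^{-14\vartheta}/\log n$.*

*Proof.* Put $N=n+1$ and choose a prime $q$ with $32N^3\le q\le64N^3$. In this proof $|\cdot|$ is the standard Euclidean norm.

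*Step 1: forms on sequences.* For finitely supported real sequences on $\mathbb Z$, define
$$\psi_1(\xi)=\sum_k(\xi_k-\xi_{k-1})^2,\qquad\psi_2(\xi)=\sum_{h\ge1}h^{-2}\sum_k(\xi_k-\xi_{k-h})^2,$$
$$\Omega(\xi,\zeta)=\sum_k\xi_k(\zeta_{k-1}-\zeta_k).$$
On $[-\pi,\pi]$ the Fourier multiplier of $\psi_2$ is
$$\sum_{h\ge1}\frac{2-2\cos h\omega}{h^2}=\pi|\omega|-\frac{\omega^2}2,$$
which lies between $|1-e^{i\omega}|$ and $5$. Hence $\psi_j(\xi)\le5|\xi|^2$ for $j=1,2$, and the Cauchy–Schwarz inequality gives
$$\Omega(\xi,\zeta)^2\le|\xi|^2\psi_1(\zeta),\qquad\Omega(\xi,\zeta)^2\le\psi_2(\xi)\psi_2(\zeta).\tag{3.6}$$
If $\xi$ is the indicator of an interval of at most $N$ integers, then
$$\psi_1(\xi)\le2,\qquad\psi_2(\xi)\le\sum_{h\ge1}2h^{-2}\min(h,N)\le4+2\log N.\tag{3.7}$$

*Step 2: the spaces.* Let $V=\{0,\dots,N\}\times\mathbb F_q\times\mathbb F_q$ and $m=|V|^2\le Kn^{14}$. We call the first coordinate of a point of $V$ its *level*. For a word $t=(t_0,\dots,t_N)\in\mathbb F_q^{N+1}$, put
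$$P_k^t(z)=t_0z^k+t_1z^{k-1}+\dots+t_k.$$
For $x\in\mathbb R^V$ and $z\in\mathbb F_q$, let $x^{t,z}$ be the sequence with entries $x(k,z,P_k^t(z))$ for $0\le k\le N$, and zero elsewhere. Define
$$\|x\|_{(j)}^2=\frac{|x|^2}N+\max_t\sum_{z\in\mathbb F_q}\psi_j(x^{t,z}),\qquad j=1,2.$$
This is a maximum of nonnegative combinations of the forms $x(\nu)^2$ and $(x(\nu)-x(\nu'))^2$, where $\nu,\nu'\in V$. Both norms are therefore $m$-ellitopic, and
$$N^{-1/2}|x|\le\|x\|_{(j)}\le\sqrt6\,|x|.\tag{3.8}$$

Let $E$ consist of the vectors supported on levels $1,\dots,N$. Let $X^*$ consist of those supported on levels $0,\dots,N-1$, and let $X$ be its dual under the standard pairing. In case (i), give $E$ the norm $|\cdot|$ and $X^*$ the norm $\|\cdot\|_{(1)}$. In case (ii), give both the norm $\|\cdot\|_{(2)}$. We adjust these norms in Step 5.

Let $\rho_k^t$ be $q^{-1/2}$ times the indicator of $\{(k,z,P_k^t(z)):z\in\mathbb F_q\}$. This unit vector depends only on $t_0,\dots,t_k$. Different values of $t_k$, with the earlier letters fixed, give disjoint supports.

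Consider $x=\sum_{k\in I}\rho_k^s$, where $s$ is a word and $I$ is an interval of $N$ levels. Fix a word $t$. Before the first index at which $s$ and $t$ differ, $P_k^s=P_k^t$. From that index on, $P_k^s-P_k^t$ is a nonzero polynomial of degree at most $N$. So, for all but at most $2N^2$ values of $z$, the sequence $\sqrt q\,x^{t,z}$ is the indicator of a possibly empty interval. The exceptional values contribute at most $2N^2\cdot5N/q<1$ to $\sum_z\psi_j(x^{t,z})$. By (3.7),
$$\|x\|_{(1)}^2\le4,\qquad\|x\|_{(2)}^2\le6+2\log N.\tag{3.9}$$

*Step 3: answering the queries.* Put $t_0=0$ and $g_0=\rho_0^t$. The vector $b$ will be a fixed multiple of $g_0$, specified in Step 5 and independent of the method. We may assume that the method makes exactly $n$ queries. We regard its output as query number $N$.

When query $k$ arrives, consider the level-$k$ parts of queries $1,\dots,k$. They span a space of dimension at most $N$. The $q$ candidates for $\rho_k^t$ are orthonormal. Hence we can choose $t_k$ so that the projection of $\rho_k^t$ onto this space has squared length at most $N/q$. Subtract the projection and normalise. This gives a unit vector $g_k$ on level $k$, orthogonal to queries $1,\dots,k$, with
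$$|g_k-\rho_k^t|\le\sqrt{2N/q}\le\frac1{4N}.\tag{3.10}$$

Put $(Ux)_k=\langle x,g_k\rangle$ for $0\le k\le N$, and $(Ux)_k=0$ otherwise. Define $T:E\to X$ by
$$\langle\phi,Tx\rangle=\tfrac12\Omega(Ux,U\phi).$$
Query $k$ is orthogonal to $g_j$ for every $j\ge k$. The value of $T$ or $T^*$ at that query therefore depends only on $g_0,\dots,g_k$. So we can answer it as soon as $g_k$ is chosen, and all the answers agree with the final operator $T$.

*Step 4: estimates for $T$.* Define $U_0$ like $U$, with $\rho_k^t$ in place of $g_k$. Then $U_0x=q^{-1/2}\sum_zx^{t,z}$, and so
$$\psi_j(U_0x)\le\sum_z\psi_j(x^{t,z})\le\|x\|_{(j)}^2.$$
Both $U$ and $U_0$ are Euclidean contractions. By (3.6), $|\Omega(U_0x,U_0\phi)|\le\|x\|\|\phi\|$ in both cases.

The levels are mutually orthogonal, so (3.10) shows that $U-U_0$ has Euclidean norm at most $1/(4N)$. Using $|\Omega(\xi,\zeta)|\le2|\xi||\zeta|$ and (3.8), we get
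$$|\Omega(Ux,U\phi)-\Omega(U_0x,U_0\phi)|\le N^{-1}|x||\phi|\le\|x\|\|\phi\|.$$
Thus $\|T\|\le1$.

Put $x^*=g_1+\dots+g_N\in E$ and $f=g_0+\dots+g_{N-1}\in X^*$. The sum defining $\Omega$ telescopes, and we obtain
$$Tx^*=\tfrac12g_0,\qquad\langle f,g_0\rangle=1,\qquad\langle f,T\hat x\rangle=\tfrac12\langle g_N,\hat x\rangle=0.\tag{3.11}$$
By (3.8) and (3.10), each of $x^*$ and $f$ is within distance one of a vector covered by (3.9), in either norm $\|\cdot\|_{(j)}$. In case (i), therefore, $\|x^*\|=\sqrt N$ and $\|f\|\le3$. In case (ii), both norms are at most $1+\sqrt{6+2\log N}$.

*Step 5: renorming and scaling.* Apply Lemma 2.3 to $X^*$, and in case (ii) also to $E$. This gives the required moduli, for $X$ by duality. The norms of $E$ and $X^*$ do not decrease, so $\|T\|\le1$ still holds. Put $\kappa=(2m^\vartheta)^{1/2}\le Kn^{7\vartheta}$. Then $\|x^*\|\le\omega_1$ and $\|f\|\le\omega_2$, where
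$$\text{(i)}\quad\omega_1=\sqrt N,\ \ \omega_2=3\kappa;\qquad\qquad\text{(ii)}\quad\omega_1=\omega_2=\kappa\bigl(1+\sqrt{6+2\log N}\bigr).$$
Take $b=g_0/(2\omega_1)$. The point $x^*/\omega_1$ lies in the unit ball and solves $Tx=b$, so $T$ is admissible. By (3.11),
$$\|T\hat x-b\|\ge\frac{\langle f,b-T\hat x\rangle}{\|f\|}\ge\frac1{2\omega_1\omega_2}.$$
This gives both bounds. □

**Corollary 3.4.** *For every sufficiently small $\varepsilon>0$, each of the following holds for some pair of finite-dimensional, strictly convex and smooth spaces $E,X$ depending on $\varepsilon$. Each lower bound already holds for a linear equation.*

(i) *$E$ is Euclidean, $c\varepsilon^{-2}\le n^{\rm det}(\varepsilon;E,X)\le K\varepsilon^{-2}$, and $n^{\rm ran}(\varepsilon;E,X)\le K\varepsilon^{-1}\log(1/\varepsilon)$.*

(ii) *$n^{\rm det}(\varepsilon;E,X)\ge e^{c/\varepsilon}$ and $n^{\rm ran}(\varepsilon;E,X)\le K\varepsilon^{-7}$.*

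*Moreover, fix $r\ge1$. For all $\varepsilon$ small enough in terms of $r$, there is such a pair, with moduli of convexity and smoothness controlled by $r$ alone, for which*

(iii) *$n^{\rm det}(\varepsilon;E,X)\ge\varepsilon^{-r}$ and $n^{\rm ran}(\varepsilon;E,X)\le K_r\varepsilon^{-1}\log(1/\varepsilon)$.*

*Proof.* For (i) and (ii), apply the corresponding part of Theorem 3.3 with $\vartheta=1/(2\log n)$, so that $n^\vartheta$ is constant. Take $n=\lfloor c\varepsilon^{-2}\rfloor$ and $n=\lfloor e^{c/\varepsilon}\rfloor$ respectively, with $c$ small enough that the error exceeds $\varepsilon$. For (iii), apply Theorem 3.3(ii) with $\vartheta=1/(15r)$ and $n=\lceil\varepsilon^{-r}\rceil$. In all three cases the randomised bound follows from Theorem 3.2 and $m\le Kn^{14}$.

It remains to prove the deterministic upper bound in (i). Put $C_0=C$ and $x_0=P_C0$. If $Tx_{k-1}\notin D$, choose $\phi_k\in X^*$ of norm one with
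$$\langle\phi_k,Tx_{k-1}\rangle-\sup_D\phi_k=\operatorname{dist}(Tx_{k-1},D).$$
Set $C_k=\{z\in C_{k-1}:\langle T^*\phi_k,z\rangle\le\sup_D\phi_k\}$ and $x_k=P_{C_k}0$. Every solution lies in $C_k$, so $\|x_k\|\le1$. Also $\operatorname{dist}(Tx_{k-1},D)\le\|x_k-x_{k-1}\|$. As in (3.5), the squares of these increments sum to at most one. Hence one of the first $\lceil\varepsilon^{-2}\rceil$ iterates is an $\varepsilon$-solution. □

Finally, the randomised algorithm does not need to know the zero sets. The resolvents used in Theorem 1.1 are enough.

**Corollary 3.5.** *Let $E$ and $X$ be strictly convex and smooth, with $E$ and $X^*$ $m$-ellitopic. Let $A$ and $B$ be maximal monotone, let $\|T\|\le1$, and suppose that $F$ meets the unit ball. Fix $\lambda,\mu,\varepsilon>0$. With $O(\varepsilon^{-1}\log m+\log^7m)$ evaluations of $T$ and $T^*$, and finitely many of $J_\lambda$ and $Q_\mu$, a randomised algorithm returns $x$ such that*
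$$\|x-J_\lambda x\|+\|Tx-Q_\mu Tx\|\le\varepsilon$$
*with probability at least $1-1/m$.*

*Proof.* Fix $\eta>0$. Run (3.4) with $C_0$ equal to the unit ball of $E$, and with $D$ replaced by a set $D'$, initially $X$. Add two inner loops.

- While $\|x_k-J_\lambda x_k\|>\eta$, intersect $C_k$ with $H_A(x_k)$ and recompute $x_k$.
- While $\|v_k-Q_\mu v_k\|>\eta$, intersect $D'$ with $H_B(v_k)$ and recompute $v_k$.

The loops do not use $T$ or $T^*$. They preserve $B^{-1}0\subset D'$, and every solution in the unit ball stays in $C_k$.

Each loop projects a fixed point onto decreasing closed convex sets with a common point. Its increments are therefore square summable. Each cut moves the projection by more than $\eta$ in an equivalent norm, so the loop terminates.

The proof of Theorem 3.2 still gives $\|s_k\|\le\Gamma$ when (3.3) holds. Thus
$$\Bigl\|T\bar x_n-\frac1n\sum_{k=1}^nv_k\Bigr\|\le\frac\Gamma n,\qquad\|T\bar x_n-v_k\|\le2+2\Gamma,\qquad\|\bar x_n-x_k\|\le2.$$
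By Lemma 2.7, applied to $A$ and to $B$, the sum of the two residuals at $\bar x_n$ is at most
$$\Gamma/n+4\eta+2\sqrt{\eta(2+2\Gamma+\eta)}.$$
Take $n=\lceil2\Gamma/\varepsilon\rceil$ and $\eta$ sufficiently small. □

If $A=0$ and $B$ is the normal cone operator of $\{b\}$, the residual in Corollary 3.5 equals $\|Tx-b\|$. The deterministic lower bounds of Corollary 3.4 therefore also hold for this residual, however many resolvent evaluations are allowed.
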